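# Slow convergence under the Eckstein–Silva relative error criterion: sharp rates for strictly complementary semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how slowly an augmented Lagrangian method can converge under the relative error criterion of Eckstein and Silva. We treat strictly complementary semidefinite programs with bounded primal solution sets, on which the exact method converges linearly. Under the criterion, the multiplier errors are always square-summable. We construct one $4\times4$ problem showing that this is best possible: for every positive tolerance and constant penalty, accepted iterates can have errors dominating any given nonincreasing square-summable sequence, up to a constant factor. From the same starting point, the exact method finds the multiplier in one step. Eckstein and Silva also proposed a second test, quadratic in the multiplier step, which was later shown to be unnecessary for convergence. We prove that it restores linear convergence on this class, whatever its constant, and that no asymptotically looser tolerance does. We also find the worst-case rates for tolerances with exponents between one and two, assuming a unique multiplier in the constant-penalty upper bound when the exponent is at most $3/2$. The lower bounds concern the iterates that the tests permit, rather than a particular subproblem solver.

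**Mathematics Subject Classification** 90C22 · 90C25 · 65K05

## 1 Introduction, motivation, and summary

This paper measures the speed that an augmented Lagrangian method can lose when its subproblems are stopped by the criterion of Eckstein and Silva [6]. Our setting is the semidefinite program

$$\min_{x\in\mathbb R^n}\ \langle b,x\rangle\quad\text{s.t.}\quad M(x):=C+\mathcal Ax\succeq0, \tag{1}$$

where $\mathcal A$ is a linear map into the symmetric $m\times m$ matrices, equipped with the trace inner product. The dual problem maximizes $-\langle C,P\rangle$ subject to $\mathcal A^*P=b$ and $P\succeq0$. We write $X^*$ and $\mathcal P^*$ for the two solution sets, and $[\,\cdot\,]_+$ for projection onto the semidefinite cone.

Fix $P^0\succeq0$, $w^0\in\mathbb R^n$, and penalties with $\inf_kc_k>0$. Iteration $k$ finds an approximate minimizer $x^k$ of

$$x\mapsto\langle b,x\rangle+\tfrac1{2c_k}\big\|[P^{k-1}-c_kM(x)]_+\big\|^2$$

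and sets

$$P^k=[P^{k-1}-c_kM(x^k)]_+,\qquad y^k=b-\mathcal A^*P^k,\qquad w^k=w^{k-1}-c_ky^k. \tag{2}$$

Here $y^k$ is the gradient of the subproblem objective at $x^k$. We call any sequence obeying (2) a *run*, and define its step lengths, residuals, and errors by

$$\delta_k=\|P^k-P^{k-1}\|,\qquad \rho_k=\delta_k/c_k,\qquad e_k=\operatorname{dist}(P^k,\mathcal P^*).$$

For a tolerance $\sigma\in(0,1)$, the criterion of [6, (25)] accepts $x^k$ when

$$2c_k\big|\langle w^{k-1}-x^k,y^k\rangle\big|+c_k^2\|y^k\|^2\le\sigma\delta_k^2. \tag{3}$$

To obtain convergence of the whole multiplier sequence, [6, Proposition 2] adds the case $\alpha=2$ of the test

$$c_k\|y^k\|\le\zeta\delta_k^\alpha, \tag{4}$$

where $\zeta>0$ is arbitrary. Eckstein and Silva doubted that this second test was needed in practice, and Alves and Svaiter [1] later proved convergence without it. Since (3) implies (4) with $\alpha=\zeta=1$, the range $1\le\alpha\le2$ interpolates between omitting the second test and imposing it.

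We work under the following condition.

**Assumption SC** The set $X^*$ is bounded, and there is a saddle point $(x^\circ,P^\circ)$ such that $S^\circ:=M(x^\circ)$ satisfies $S^\circ+P^\circ\succ0$.

Strict complementarity implies quadratic growth of the dual problem [3,7]. The theory of Rockafellar [10] and Luque [8] then shows that the exact method converges Q-linearly, with ratio $O(1/c_k)$. Cui, Sun, and Toh [4] and Liao, Ding, and Zheng [7] obtain linear rates for the residuals and primal iterates under Rockafellar's summable criteria. It is natural to ask whether (3), which needs no summable parameter sequence, can replace those criteria.

The closest result is that of Zhao and Chen [12]. For convex nonlinear programs, they prove linear convergence under (3) when the penalties are large and the full primal-dual solution map is upper Lipschitz continuous. The linear rate for the proximal variant in [13] also rests on an error bound. However, the primal-dual map of a semidefinite program can fail to be upper Lipschitz continuous even when dual quadratic growth holds [3,4]; see also [2, Example 4.54]. Sublinear upper bounds for variants with a modified multiplier update appear in [9]. To our knowledge, it has not been determined whether (3) actually loses the linear rate under Assumption SC.

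We show that it does, and by how much. Besides constant penalties, we consider the rule

$$c_2=c_1,\qquad c_{k+1}=\begin{cases}c_k,&\text{if }\rho_k\le\rho_{k-1}/2,\\ 5c_k,&\text{otherwise}\end{cases}\qquad(k\ge2). \tag{5}$$

This is the rule of [6, Sect. 6], stated in the Frobenius norm and without a termination tolerance. For $\alpha<2$, put

$$\beta=\frac1{2-\alpha}.$$

The worst cases over all runs satisfying (3) and (4), under Assumption SC, are as follows.

| Exponent | Constant penalty | Rule (5) |
|---|---|---|
| $\alpha=1$, or (3) alone | $\{e_k\}$ is square-summable, with no better rate | $c_k$ can diverge, with $e_k$ of order $1/c_k$ |
| $1<\alpha<2$ | $e_k$ is of order $k^{1/2-\beta}$ | $c_k$ can diverge, with $e_k$ of order $c_k^{-\beta}$ |
| $\alpha=2$ | $e_k\to0$ Q-linearly | $c_k$ is bounded and $e_k\to0$ Q-linearly |

Two restrictions apply. For $1<\alpha\le3/2$, the upper bound $k^{1/2-\beta}$ assumes a unique multiplier. The examples with diverging penalties need $c_1\ge5^\beta$, which for $\alpha=1$ includes the initial penalty used in [6].

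All the lower bounds hold on one problem, for every $\sigma$ and $\zeta$, starting from $P^0=0$ and any $w^0$. That problem is strictly feasible on both sides and has a unique multiplier. For comparison, the order $1/c_k$ in the first row is already guaranteed by the quadratic penalty method, which never updates its multipliers.

The last row is related to the implementable tests of [4], which bound a gradient residual by a vanishing multiple of $\delta_k^2$. We show that, together with (3), any fixed multiple suffices. We also show that the square is necessary: linear convergence can fail if $\zeta\delta_k^2$ is replaced by $\omega(\delta_k)$, for any positive nondecreasing $\omega$ with $\omega(t)/t^2\to\infty$ as $t\downarrow0$.

Section 2 collects the basic inequalities, and Sect. 3 proves the upper bounds. Section 4 constructs runs with prescribed errors, from which Sect. 5 derives the lower bounds. Section 6 discusses consequences and limitations.

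## 2 Duality framework and error bounds

Throughout this section, Assumption SC holds and the run satisfies (3). We write $A_k\lesssim B_k$ if $A_k\le\kappa B_k$ for a constant $\kappa$ independent of $k$, and $A_k\asymp B_k$ if this holds in both directions. The constant may depend on the problem and the run.

Define

$$U^k=(P^{k-1}-P^k)/c_k,\qquad S^k=M(x^k)-U^k.$$

Then $P^{k-1}-c_kM(x^k)=P^k-c_kS^k$, so the Moreau decomposition gives $S^k\succeq0$ and $\langle P^k,S^k\rangle=0$. Thus $(x^k,S^k,P^k)$ satisfies the optimality conditions up to the errors $U^k$ and $y^k$. We have $\|U^k\|=\rho_k$, and (3) gives $\|y^k\|\le\rho_k$.

The saddle points are the pairs $(\bar x,\bar P)\in X^*\times\mathcal P^*$. For any such pair, $y^k=\mathcal A^*(\bar P-P^k)$ and $\mathcal A(x^k-\bar x)=S^k+U^k-M(\bar x)$. Complementarity therefore yields

$$\langle y^k,x^k-\bar x\rangle+\langle U^k,P^k-\bar P\rangle=\langle\bar P,S^k\rangle+\langle P^k,M(\bar x)\rangle, \tag{6}$$

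where both terms on the right are nonnegative. Expanding a square gives

$$\|P^k-\bar P\|^2=\|P^{k-1}-\bar P\|^2-\delta_k^2-2c_k\langle U^k,P^k-\bar P\rangle. \tag{7}$$

Set $\Phi_k=\langle P^\circ,S^k\rangle$ and $\Gamma_k=\langle P^k,S^\circ\rangle$. The first lemma is the Fejér argument of [6], with the right side of (6) retained.

**Lemma 1** *The sequences $\{P^k\}$ and $\{x^k\}$ are bounded, $\mathcal A$ is injective, and*

$$\sum_k\big(\delta_k^2+c_k\Phi_k+c_k\Gamma_k\big)<\infty. \tag{8}$$

*Proof* By (2) and (3),

$$\|w^k-x^\circ\|^2\le\|w^{k-1}-x^\circ\|^2-2c_k\langle y^k,x^k-x^\circ\rangle+\sigma\delta_k^2.$$

Add (7) and use (6), both at $(x^\circ,P^\circ)$. It follows that $\|w^k-x^\circ\|^2+\|P^k-P^\circ\|^2$ decreases at iteration $k$ by at least $(1-\sigma)\delta_k^2+2c_k(\Phi_k+\Gamma_k)$. This proves (8) and bounds $\{P^k\}$.

No $v\ne0$ satisfies both $\mathcal Av\succeq0$ and $\langle P^\circ,\mathcal Av\rangle=0$. Indeed, such a $v$ would have $\langle b,v\rangle=0$, so $X^*$ would contain a ray. In particular, $\mathcal A$ is injective.

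If $\{x^k\}$ were unbounded, then along a subsequence $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v\neq0$. Since $U^k\to0$, we would have $S^k/\|x^k\|\to\mathcal Av$. As $S^k\succeq0$ and $\Phi_k\to0$, this $v$ would satisfy both conditions, a contradiction. □

The next lemma is a standard case of Sturm's error bound [11]; compare [7]. We include a proof because we need its first term to be linear.

**Lemma 2** *Let $Z^\circ,T^\circ\succeq0$ satisfy $\langle Z^\circ,T^\circ\rangle=0$ and $Z^\circ+T^\circ\succ0$. Let $V$ be an affine subspace containing $Z^\circ$, and let $\mathcal Z=\{Z\in V: Z\succeq0,\ \langle Z,T^\circ\rangle=0\}$. Uniformly over any bounded set of matrices $Z\succeq0$,*

$$\operatorname{dist}(Z,\mathcal Z)\lesssim\operatorname{dist}(Z,V)+\langle Z,T^\circ\rangle^{1/2}.$$

*Proof* Choose an orthonormal basis in which $Z^\circ=\operatorname{diag}(D,0)$ and $T^\circ=\operatorname{diag}(0,D')$, where $D,D'\succeq\mu I$ for some $\mu>0$. Let $W$ be the subspace of matrices vanishing outside the first diagonal block. The blocks of $Z\succeq0$ satisfy

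$$\|Z_{22}\|\le\operatorname{tr}Z_{22}\le\langle Z,T^\circ\rangle/\mu,\qquad \|Z_{12}\|^2\le\operatorname{tr}Z_{11}\operatorname{tr}Z_{22}.$$

Hence $\operatorname{dist}(Z,W)\lesssim\langle Z,T^\circ\rangle^{1/2}$.

Let $Z'$ be the projection of $Z$ onto $V\cap W$. Since $V$ and $W$ are intersecting affine subspaces,

$$\eta:=\|Z-Z'\|\lesssim\operatorname{dist}(Z,V)+\operatorname{dist}(Z,W).$$

The first block of $Z'$ is at least $-\eta I$. Therefore $(\mu Z'+\eta Z^\circ)/(\mu+\eta)$ belongs to $\mathcal Z$. Its distance from $Z$ is at most $\eta+(\eta/\mu)\|Z'-Z^\circ\|\lesssim\eta$. □

We apply Lemma 2 twice. With $(Z^\circ,T^\circ)=(P^\circ,S^\circ)$ and $V=\{P:\mathcal A^*P=b\}$, the set $\mathcal Z$ is $\mathcal P^*$. With $(Z^\circ,T^\circ)=(S^\circ,P^\circ)$ and $V=M(\mathbb R^n)$, it is $M(X^*)$. Taking $Z=P^k$ and $Z=S^k$ respectively, and using Lemma 1, we obtain

$$e_k\lesssim\|y^k\|+\Gamma_k^{1/2},\qquad \xi_k:=\operatorname{dist}(x^k,X^*)\lesssim\rho_k+\Phi_k^{1/2}. \tag{9}$$

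## 3 Rates guaranteed by the two tests

**Proposition 1** *Suppose Assumption SC holds. Let $\sigma\in(0,1)$, $\zeta>0$, $\alpha\in[1,2]$, and $\inf_kc_k>0$. Every run satisfying (3) and (4) has the following properties.*

*(a) $\sum_kc_ke_k^2<\infty$.*

*(b) Let $1<\alpha<2$, and suppose that $\alpha>3/2$ or $\mathcal P^*$ is a singleton. Then $e_k\lesssim k^{1/2-\beta}$ and $\min_{j\le k}\rho_j\lesssim k^{-\beta}$.*

*(c) If $\alpha<2$ and $\sup_kc_{k+1}/c_k<\infty$, then $e_k\lesssim c_k^{-\beta}$.*

*(d) If $\alpha=2$, there is $\gamma>0$ such that $e_k\le(1+\gamma c_k)^{-1/2}e_{k-1}$ for all large $k$. If in addition the penalties follow (5), they remain bounded.*

*Proof* By (9) and (3), $c_ke_k^2\lesssim\delta_k^2/c_k+c_k\Gamma_k$. Thus (a) follows from (8). The other parts rest on two estimates.

The first bounds the error by the step length. Apply (6) with $\bar x=x^\circ$ and with $\bar P$ the dual solution nearest to $P^k$. Since $\{x^k\}$ is bounded, $\Gamma_k\lesssim\|y^k\|+\rho_ke_k$. Substituting this into (9) and using Young's inequality gives $e_k^2\lesssim\|y^k\|+\rho_k^2$. By (4) and the boundedness of $\{\delta_k\}$,

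$$c_ke_k^2\lesssim\delta_k^\alpha. \tag{10}$$

The second estimate concerns the decrease of the error. As in [12], we choose a different saddle point at each iteration. Let $\bar x\in X^*$ be nearest to $x^k$, and let $\bar P\in\mathcal P^*$ be nearest to $P^{k-1}$. Then (6) and (7) give

$$e_k^2\le e_{k-1}^2-\delta_k^2+R_k,\qquad R_k:=2c_k\big(\|y^k\|\xi_k-\langle\bar P,S^k\rangle\big).$$

Whenever $R_k\le\delta_k^2/2$, we therefore have

$$e_k^2\le e_{k-1}^2-\tfrac12\delta_k^2. \tag{11}$$

Identity (6) at $(x^\circ,P^\circ)$ shows that $\Phi_k\lesssim\rho_k$. Hence $\xi_k\lesssim\rho_k^{1/2}$ by (9), and

$$R_k\lesssim c_k^{-1/2}\delta_k^{\alpha+1/2}. \tag{12}$$

Since $\delta_k\to0$, inequality (11) holds for all large $k$ when $\alpha>3/2$.

The same is true when $\alpha>1$ and $\mathcal P^*$ is a singleton. In that case $\bar P=P^\circ$. With $\kappa$ the constant in (9), maximizing over the value of $\Phi_k$ gives

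$$R_k\le2c_k\big(\kappa\|y^k\|\rho_k+\kappa\|y^k\|\Phi_k^{1/2}-\Phi_k\big)\le2\kappa c_k\|y^k\|\rho_k+\tfrac12\kappa^2c_k\|y^k\|^2\lesssim\delta_k^{\alpha+1}.$$

To prove (b), put $s_k=e_k^2$ and $\theta=2/\alpha-1$. By (10) and (11), there is $\gamma>0$ with $s_{k-1}-s_k\ge\gamma s_k^{1+\theta}$ for large $k$. Unless $s_k$ is eventually zero, we have for large $k$ that

$$s_k^{-\theta}-s_{k-1}^{-\theta}\ge\begin{cases}(1-2^{-\theta})s_k^{-\theta},&\text{if }s_{k-1}\ge2s_k,\\ \theta\gamma2^{-1-\theta},&\text{otherwise.}\end{cases}$$

Both expressions are bounded away from zero, so $s_k\lesssim k^{-1/\theta}=k^{1-2\beta}$. Summing (11) over $k<j\le2k$ then gives $k\min_{k<j\le2k}\delta_j^2\lesssim k^{1-2\beta}$, which implies the residual bound.

To prove (c), put $\tau_k=c_k^\beta e_k$. If (11) holds at iteration $k$, then $\delta_k\le\sqrt2e_{k-1}\lesssim\tau_{k-1}c_k^{-\beta}$. If it fails, then $\delta_k>0$ and (12) gives $\delta_k^{3-2\alpha}\lesssim1/c_k$. Multiplying by the bounded quantity $\delta_k^{\alpha-1}$ shows that $\delta_k\lesssim c_k^{-\beta}$. In either case, (10) and the identity $\alpha\beta+1=2\beta$ yield

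$$\tau_k\lesssim\max\{1,\tau_{k-1}\}^{\alpha/2}.$$

Since $\alpha/2<1$, the sequence $\{\tau_k\}$ is bounded.

Finally, let $\alpha=2$. Combining (10) and (11) gives the contraction in (d). It also gives $\delta_k^2\le2e_{k-1}^2\lesssim\delta_{k-1}^2/c_{k-1}$ for large $k$. If the nondecreasing penalties produced by (5) tended to infinity, we would thus have $\rho_k\le\rho_{k-1}/2$ for all large $k$. The rule would then stop increasing them, a contradiction. □

## 4 A problem with prescribed multiplier errors

For the rest of the paper, $n=5$, $m=4$, and the problem is

$$\min\ x_3\quad\text{s.t.}\quad M(x)=\begin{pmatrix}1+x_1&x_2&0&x_4\\ x_2&1-x_1&0&0\\ 0&0&x_3&x_5\\ x_4&0&x_5&1\end{pmatrix}\succeq0. \tag{13}$$

Here $b=(0,0,1,0,0)$ and

$$\mathcal A^*P=(P_{11}-P_{22},\ 2P_{12},\ P_{33},\ 2P_{14},\ 2P_{34}).$$

The dual objective is $-(P_{11}+P_{22}+P_{44})$, so the unique multiplier is $P^*=\operatorname{diag}(0,0,1,0)$. The points $x=b$ and $P=I$ are strictly feasible. On $X^*$ the matrix $M(x)$ is semidefinite with trace $3$, so $X^*$ is bounded. Since $M(0)+P^*=I$, Assumption SC holds.

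From $P^0=0$, the point $x^1=-b/c_1$ gives $P^1=P^*$ and $y^1=0$. The exact method therefore finds the multiplier in one step.

Our runs will follow the rank-one matrices

$$\Pi(p,t)=\frac1t\,qq^\top,\qquad q=(p_1,p_2,t,0)^\top,\quad p\in\mathbb R^2,\quad t>0.$$

If $P^k=\Pi(p,t)$, then

$$y^k=\Big(\frac{p_2^2-p_1^2}t,\ -\frac{2p_1p_2}t,\ 1-t,\ 0,\ 0\Big), \tag{14}$$

and the first two components have joint norm $\|p\|^2/t$. For $t$ near $1$, the gradient can thus be quadratically smaller than the multiplier error. We will move $p$ almost tangentially, so that its norm decreases slowly, and use $t$ to cancel the inner product in (3).

To produce a step, we use the following observation. A symmetric matrix $N$ equals $M(x)$ for some $x$ exactly when

$$N_{11}+N_{22}=2,\qquad N_{13}=N_{23}=N_{24}=0,\qquad N_{44}=1. \tag{15}$$

Suppose that $P,S\succeq0$, that $PS=0$, and that $N=S+(P^--P)/c$ satisfies (15). For the corresponding $x$ we have $P^--cM(x)=P-cS$, and hence $[P^--cM(x)]_+=P$.

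**Lemma 3** *Let $c>0$, and let $P^-\succeq0$ satisfy $P^-_{24}=0$, $P^-_{44}\le c$, and $P^-_{11}+P^-_{22}\le c/2$. Suppose $p\in\mathbb R^2$ and $d=(P^-_{13},P^-_{23})-p$ satisfy*

$$0<\|d\|^2=c\langle d,p\rangle,\qquad\|p\|^2\le c/4.$$

*Then there is a continuous map $t\mapsto x(t)$ on $[1/2,3/2]$ such that $[P^--cM(x(t))]_+=\Pi(p,t)$ and*

$$\|(x_1,x_2)\|\le2,\qquad|x_3|\le2\|p\|^2+\frac{|P^-_{33}-t|}c,\qquad(x_4,x_5)=\frac{(P^-_{14},P^-_{34})}c. \tag{16}$$

*Proof* Let $v=(v_1,v_2,0,0)^\top$ be a unit vector with $(v_1,v_2)\perp p$. Define

$$z=\Big(\frac{d_1}{\|d\|},\ \frac{d_2}{\|d\|},\ -\frac{\|d\|}{tc},\ 0\Big)^{\!\top},\qquad \nu=2-t+\frac{\|p\|^2/t-P^-_{11}-P^-_{22}}c,$$

$$S=t\,zz^\top+\nu\,vv^\top+\operatorname{diag}(0,0,0,1-P^-_{44}/c).$$

The hypotheses give $\nu\ge0$, so $S\succeq0$. Also $\langle z,q\rangle=\langle d,p\rangle/\|d\|-\|d\|/c=0$ and $\langle v,q\rangle=0$, so $S\,\Pi(p,t)=0$.

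Let $N=S+(P^--\Pi(p,t))/c$. The choice of $\nu$ gives $N_{11}+N_{22}=2$. Since $(S_{13},S_{23})=-d/c$, we have $N_{13}=N_{23}=0$. Also $N_{24}=0$ and $N_{44}=1$. Thus $N=M(x(t))$ for a continuous $x(t)$ that produces the required step.

The leading $2\times2$ block of $N$ has eigenvalues $1\pm\|(x_1,x_2)\|$. This block is at least $-pp^\top/(tc)\succeq-I/2$, which proves the first bound in (16). The second follows from $S_{33}=\|d\|^2/(tc^2)$ and $\|d\|\le c\|p\|$. The formula for $(x_4,x_5)$ is immediate. □

The next proposition realizes a prescribed error curve, up to scale. In view of Proposition 1(a), its summability hypothesis is necessary for any run satisfying (3).

**Proposition 2** *Fix $\sigma\in(0,1)$, $w^0\in\mathbb R^5$, $c_1>0$, and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. There is a constant $K$, depending only on these data, with the following property. Let $c_2,c_3,\dots$ be positive and bounded away from zero, and let $a_1>a_2>\dots>0$ satisfy*

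$$\sum_kc_ka_k^2<\infty,\qquad a_{k-1}\le(1+c_k)a_k\quad(k\ge2). \tag{17}$$

*For $\lambda>0$, put*

$$r_k=\lambda a_k,\qquad\ell_k=\Big(\frac{r_{k-1}^2-r_k^2}{1+2/c_k}\Big)^{1/2}.$$

*For every sufficiently small $\lambda$, problem (13) has a run from $P^0=0$ and $w^0$ such that:*

*(i) Iterations $1$ and $2$ satisfy (3) and $c_k\|y^k\|\le\omega(\delta_k)$. Moreover, $0<\delta_3\le\delta_2/2\le\delta_1/4$.*

*(ii) For all $k\ge3$,*

$$\langle w^{k-1}-x^k,y^k\rangle=0,\qquad\|y^k\|\le Kr_k^2, \tag{18}$$

$$e_k^2=2r_k^2+\|y^k\|^2,\qquad\sqrt2\,\ell_k\le\delta_k\le\sqrt2\,\ell_k+2Kr_{k-1}^2. \tag{19}$$

*Proof* We first fix the constants. Choose $t_1\in(3/4,1)$ so close to $1$ that

$$2c_1\big|w^0_3+t_1/c_1\big|(1-t_1)+c_1^2(1-t_1)^2<\sigma t_1^2,\qquad c_1(1-t_1)<\omega(1/2). \tag{20}$$

Excluding at most one value of $t_1$, we may assume that $\hat w=w^0-c_1(1-t_1)b$ has $\mu:=|\hat w_3|>0$. Set

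$$K_0=8(\|\hat w\|+1)/\mu,\qquad K=K_0+2.$$

Next we choose a planar path, starting at $p^1=(r_1,0)$. For $k\ge2$, the second condition in (17) is equivalent to $r_{k-1}-r_k\le\ell_k$, and clearly $\ell_k\le r_{k-1}+r_k$. Hence there is a point $p^k$ of norm $r_k$ at distance $\ell_k$ from $p^{k-1}$. The difference $d^k=p^{k-1}-p^k$ satisfies

$$2\langle d^k,p^k\rangle=r_{k-1}^2-r_k^2-\ell_k^2=2\ell_k^2/c_k.$$

Thus $0<\|d^k\|^2=c_k\langle d^k,p^k\rangle$, as Lemma 3 requires.

*Iteration 1.* Let $h=r_1/\sqrt{t_1}$, and define $s>0$ by $s\sqrt{1+s^2/c_1}=h(1+t_1/c_1)$. The vectors

$$q=\big(h,\ 0,\ \sqrt{t_1},\ -s\big)^\top,\qquad z=\big(1,\ 0,\ h\sqrt{t_1}/c_1,\ \sqrt{1+s^2/c_1}\big)^\top$$

are then orthogonal. Put $P^1=qq^\top$ and $S=zz^\top+\operatorname{diag}(0,1+h^2/c_1,0,0)$. We have $P^1S=0$, and $S-P^1/c_1$ satisfies (15). This defines $x^1$ and a step from $P^0=0$ to $P^1$, with $(P^1_{13},P^1_{23})=p^1$. As $\lambda\to0$,

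$$x^1\to(0,0,-t_1/c_1,1,0),\qquad y^1\to(1-t_1)b,\qquad\delta_1\to t_1.$$

By (20), iteration 1 passes both tests for small $\lambda$.

*Iteration 2.* For small $\lambda$, Lemma 3 applies to $P^1$ and $p^2$. Use it with $t_2=1$, so that $P^2=\Pi(p^2,1)$. As $\lambda\to0$, the point $x^2$ stays bounded, $\|y^2\|=r_2^2\to0$, and $\delta_2\to1-t_1>0$. This iteration therefore also passes both tests for small $\lambda$. In addition $w^2\to\hat w$, and $\delta_2/\delta_1\to(1-t_1)/t_1<1/3$.

*Iterations $k\ge3$.* Decrease $\lambda$ until, for all $k\ge2$,

$$r_{k-1}^2\le\frac{c_k}4,\qquad K_0r_k^2\le\frac12,\qquad2r_k^2+\frac{2K_0r_{k-1}^2}{c_k}\le\frac\mu4, \tag{21}$$

and also

$$\|w^2-\hat w\|+K\sum_{j\ge3}c_jr_j^2\le\frac\mu4. \tag{22}$$

This is possible by (17), since $r_k\le\lambda a_1$ and $\inf_kc_k>0$.

Suppose that for $2\le j<k$ we have constructed $P^j=\Pi(p^j,t_j)$ with $|1-t_j|\le K_0r_j^2$. By (14), $\|y^j\|\le Kr_j^2$ for these $j$. Hence (22) gives $\|w^{k-1}-\hat w\|\le\mu/4$.

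By (21), Lemma 3 applies to $P^{k-1}$ and $p^k$. For $|1-t|\le K_0r_k^2$, let $x(t)$ be the point that it provides and $y(t)$ the corresponding gradient (14). By (16) and (21), $|x_3(t)|\le\mu/4$. Thus $w_3^{k-1}-x_3(t)$ has the sign of $\hat w_3$ and has magnitude at least $\mu/2$. Write

$$\langle w^{k-1}-x(t),y(t)\rangle=\big(w^{k-1}_3-x_3(t)\big)(1-t)+E(t),$$

where $E(t)$ is the contribution of the first two coordinates. Then

$$|E(t)|\le(2\|\hat w\|+2)\cdot2r_k^2=\tfrac12\mu K_0r_k^2.$$

At the endpoints $t=1\pm K_0r_k^2$, the first term takes opposite signs and has magnitude at least $\frac12\mu K_0r_k^2$. By continuity, the inner product vanishes at some $t_k$ in this interval. Taking $x^k=x(t_k)$ completes the induction and proves (18).

It remains to prove (19). For $k\ge2$, split $P^k-P^*$ into its entries in positions $(1,3),(2,3),(3,1),(3,2)$ and the remaining entries. The two parts are orthogonal. Their norms are $\sqrt2r_k$ and

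$$\big(r_k^4/t_k^2+(1-t_k)^2\big)^{1/2}=\|y^k\|,$$

which gives the formula for $e_k$. For $k\ge3$, the corresponding parts of $P^k-P^{k-1}$ have norms $\sqrt2\ell_k$ and at most $\|y^k\|+\|y^{k-1}\|$. This proves (19). In particular $\delta_3\to0$ as $\lambda\to0$, which completes (i). □

## 5 Lower bounds

We now choose the sequence $\{a_k\}$ so that the run of Proposition 2 passes the tests at every iteration. Parts (a)–(d) below match the corresponding parts of Proposition 1.

**Proposition 3** *Fix $\sigma\in(0,1)$, $\zeta>0$, and $w^0\in\mathbb R^5$. In each of the cases (a)–(d), problem (13) has a run from $P^0=0$ and $w^0$ that satisfies (3) and (4) at every iteration and behaves as stated.*

*(a) Let $\alpha=1$ and $c_k\equiv c>0$, and let $\{\varepsilon_k\}$ be positive, nonincreasing, and square-summable. Then $e_k\gtrsim\varepsilon_k$ and $\rho_k\gtrsim\varepsilon_k^2$.*

*(b) Let $1<\alpha<2$ and $c_k\equiv c>0$. Then $e_k\asymp k^{1/2-\beta}$ and $\rho_k\gtrsim k^{-\beta}$.*

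*(c) Let $1\le\alpha<2$ and $c_1\ge5^\beta$, and let the penalties follow (5). Then $c_k\asymp5^{k/2}$ and $e_k\asymp c_k^{-\beta}$.*

*(d) Let $\alpha=2$, and prescribe any $c_1>0$ and $c_2,c_3,\ldots\ge\bar c$, where the threshold $\bar c$ depends only on $\sigma,\zeta,w^0,c_1$. Then $e_k/e_{k-1}\asymp c_k^{-1/2}$.*

*(e) Finally, let $c_k\equiv c>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t^2\to\infty$ as $t\downarrow0$. From the same starting point, there is a run satisfying (3) and $c\|y^k\|\le\omega(\delta_k)$ at every iteration for which $e_k/e_{k-1}\to1$.*

*Proof* In this proof, implicit constants are independent of both $k$ and $\lambda$. By (18) and (19), the runs of Proposition 2 have $e_k/r_k\to\sqrt2$ and $\sup_{k\ge3}\delta_k=O(\lambda)$. For $k\ge3$, test (3) reduces to $c_k\|y^k\|\le\sqrt\sigma\,\delta_k$. In (a)–(d), we apply Proposition 2 with $\omega(t)=\zeta t^\alpha$.

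Suppose that $\alpha<2$ and that $\{a_k\}$ satisfies both (17) and

$$a_{k-1}^2-a_k^2\gtrsim(c_ka_k^2)^{2/\alpha}. \tag{23}$$

Then $\delta_k^\alpha\gtrsim\lambda^\alpha c_ka_k^2$ for $k\ge3$, and therefore

$$c_k\|y^k\|\le K\lambda^2c_ka_k^2\lesssim\lambda^{2-\alpha}\delta_k^\alpha.$$

For small $\lambda$ we obtain $\delta_k\le1$ and $c_k\|y^k\|\le\min\{\sqrt\sigma,\zeta\}\delta_k^\alpha$, so both tests hold. In (a)–(c), it thus suffices to verify (17), (23), and the claimed behavior.

(a) Let $g_j=\varepsilon_j^2-\varepsilon_{j+1}^2\ge0$, so that $B:=\sum_jjg_j=\sum_j\varepsilon_j^2<\infty$. With $\eta=2\log(1+c)$, define

$$a_k^2=\sum_{j\ge1}g_j\exp(-\eta k/j).$$

This sequence is strictly decreasing. It satisfies $a_{k-1}^2\le\exp(\eta)a_k^2$ and $\sum_ka_k^2\le B/\eta$, which gives (17). By the Cauchy–Schwarz inequality,

$$a_k^4\le B\sum_j\frac{g_j}j\exp(-2\eta k/j)\le\frac B\eta\,(a_{k-1}^2-a_k^2),$$

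which gives (23). Keeping only the terms with $j\ge k$ shows that $a_k^2\ge\exp(-\eta)\varepsilon_k^2$. Hence (19) yields $e_k\gtrsim\lambda\varepsilon_k$ and $\rho_k\gtrsim\lambda\varepsilon_k^2$.

(b) Take $a_k=(k+k_0)^{1/2-\beta}$. Since $\beta>1$, condition (17) holds for large $k_0$. Both sides of (23) have order $k^{-2\beta}$, because $2\beta-1=\alpha\beta$. The claims now follow from (19).

(c) We prescribe the penalties and then check that (5) generates them. Let

$$c_2=c_1,\qquad c_{2j+1}=c_{2j+2}=5^{j-1}c_1\quad(j\ge1),\qquad a_k^2=\sum_{i>k}c_i^{-2\beta}.$$

Then

$$25^{-\beta}c_k^{-2\beta}\le a_k^2\le4c_k^{-2\beta},\qquad a_{k-1}^2-a_k^2=c_k^{-2\beta}.$$

These relations give (23) and $\sum_kc_ka_k^2<\infty$. They also give $a_{k-1}^2\le(1+25^\beta)a_k^2\le(1+c_k)^2a_k^2$, so (17) holds. By (19), $e_k\asymp\lambda c_k^{-\beta}$ for $k\ge3$. Since $c_k\ge5$, for small $\lambda$ we also have

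$$\lambda c_k^{-\beta}\le\delta_k\le\tfrac32\lambda c_k^{-\beta}\qquad(k\ge3).$$

By Proposition 2(i), rule (5) keeps the penalty after iterations $2$ and $3$. For even $k\ge4$ we have $c_k=c_{k-1}$, so $\rho_k/\rho_{k-1}\ge2/3$ and the rule multiplies the penalty by $5$. For odd $k\ge5$ we have $c_k=5c_{k-1}$, so $\rho_k/\rho_{k-1}\le3/50$ and the rule keeps it. This is exactly the prescribed sequence.

(d) Let $G=K/\zeta$ and $\bar c=\max\{2,G\}$. Define $a_1=1$ and $a_k^2=a_{k-1}^2/(1+Gc_k)$. We have $1+Gc_k\le(1+c_k)^2$, and $Gc_ka_k^2=a_{k-1}^2-a_k^2$ is summable. Thus (17) holds. For $k\ge3$,

$$\zeta\delta_k^2\ge2\zeta\ell_k^2\ge\zeta Gc_kr_k^2=Kc_kr_k^2\ge c_k\|y^k\|.$$

This is (4). It implies (3) once $\lambda$ is so small that $\zeta\delta_k\le\sqrt\sigma$ for all $k\ge3$. The claimed ratio follows from $e_k/r_k\to\sqrt2$.

(e) Replace $\omega(t)$ by $\min\{\omega(t),\sqrt\sigma\,t\}$, which satisfies the same hypotheses. It then suffices to verify $c\|y^k\|\le\omega(\delta_k)$ for $k\ge3$. The function

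$$\psi(s)=\inf_{0<t\le s}\omega(t)/t^2$$

is positive and nonincreasing, and it tends to infinity as $s\downarrow0$. Define

$$a_1=1,\qquad\theta_k=\min\big\{c,\ \max\{a_{k-1},\psi(a_{k-1})^{-1/2}\}\big\},\qquad a_k=\frac{a_{k-1}}{1+\theta_k}.$$

Then $a_{k-1}-a_k=\theta_ka_k\ge\min\{c,1\}a_k^2$, so (17) holds. In particular $a_k\to0$. Hence $\theta_k\to0$ and $a_k/a_{k-1}\to1$.

Let $\lambda\le1$. Since $\theta_kr_k^2\lesssim\ell_k^2\le(\lambda a_{k-1})^2$ and $\theta_k\ge\min\{c,\psi(\lambda a_{k-1})^{-1/2}\}$, we have

$$\omega(\delta_k)\ge\omega(\ell_k)\gtrsim\psi(\lambda a_{k-1})\,\theta_kr_k^2\ge\min\{c\psi(\lambda),\psi(\lambda)^{1/2}\}\,r_k^2.$$

The last coefficient tends to infinity as $\lambda\to0$. For small $\lambda$, it follows that $\omega(\delta_k)\ge cKr_k^2\ge c\|y^k\|$ for all $k\ge3$. Finally, $e_k/r_k\to\sqrt2$ gives $e_k/e_{k-1}\to1$. □

For example, part (a) shows that (3) alone permits

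$$e_k\gtrsim\frac1{\sqrt k\,\log(k+1)},\qquad\rho_k\gtrsim\frac1{k\log^2(k+1)},$$

however small $\sigma$ is and however large the constant penalty is. For $1<\alpha<2$ and constant penalty, the two parts (b) show that the slowest runs on (13) need on the order of $\epsilon^{\alpha-2}$ outer iterations to reach $\rho_k\le\epsilon$. For $\alpha=2$, each run needs only $O(\log(1/\epsilon))$.

## 6 Concluding discussion

The two tests of Eckstein and Silva serve different purposes. The first ensures convergence of the multipliers [1,6]. Under Assumption SC, adding the second ensures linear convergence and bounded penalties under rule (5), and for neither conclusion can its exponent be lowered. Some loss remains even then: for large penalties, the worst-case contraction ratio has order $c_k^{-1/2}$, compared with $O(1/c_k)$ for exact minimization.

The same runs limit other gradient tests. They satisfy the heuristic criterion [6, (59)], since (3) implies it. They have bounded primal iterates and $\sum_kc_k\|y^k\|<\infty$, so they meet the summable criterion of [5], in the form [6, (58)], for a suitable tolerance sequence. For $\alpha>1$ they also have $\|y^k\|=o(\rho_k)$. Thus these conditions, even taken together with (3), do not imply linear convergence under Assumption SC.

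Two questions remain open. The first is whether Proposition 1(b) needs a unique multiplier when $1<\alpha\le3/2$. The second concerns the inner loop. Our construction selects the approximate minimizers, so it rules out any better guarantee based on the acceptance tests alone. It does not show that a given conjugate gradient or semismooth Newton method produces such iterates. A linear rate for such a method, under (3) and Assumption SC only, would have to use properties of that solver.
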